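# The Optimal Order of Convergence for Distributed Continuous-Time Optimization of Locally Coupled Strongly Convex Functions under Communication Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how fast a network with fixed, known, positive communication delays can minimize a sum of locally coupled, smooth, strongly convex costs in a fixed dimension. Each agent knows its cost only through exact measurements taken along a curve of bounded speed. Memory, computation and bandwidth are unrestricted. We show that errors of order $\exp(-e^{\lambda t})$ are attainable, and we find the supremum $\lambda^\star$ of the attainable exponents for every coupling pattern and every set of delays. It is the feasibility threshold of an explicit system of linear inequalities indexed by vertex-disjoint paths. It depends on the order of smoothness, but not on the condition number or the speed limit. The lower bound holds on a single instance at all times, even for exponentially growing speeds. Exact finite-time convergence on the whole class is possible if and only if $\lambda^\star=\infty$, which happens precisely when the factor graph of the costs is a forest. Closed formulas are obtained for consensus optimization on every connected graph, and for neighborhood-coupled costs on rings and tori.**

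## I. Introduction

Continuous-time optimization protocols can reach a minimizer exactly, in finite time. This was shown for signed and normalized gradient flows in [1], and it has led to many finite-time and fixed-time designs [2]–[5]. For sums of locally coupled costs, Santilli, Marino and Gasparri [6] combined the signed flow with finite-time observers. The observers replace the second round of communication that each gradient evaluation would otherwise need. This design treats communication as instantaneous. Input delays can be compensated locally [7], but no compensation tells an agent what a distant agent has just measured. We therefore ask what takes the place of finite-time convergence when information needs time to travel.

The known complexity bounds do not answer this question. The geometric lower bounds of [8], [9] restrict the iterates to certain linear spans and let the dimension grow with the accuracy. The bounds of [10] count bits. Closer in spirit are the optimal orders of root-finding and asynchronous Newton methods [11], [12], and the trade-offs between rounds and queries for nonconvex problems in fixed dimension [13]. In all of [11]–[13] a step contains finitely many evaluations. A continuous-time agent instead measures its gradient along a whole curve while a message is in transit.

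In this work we solve the problem for smooth, strongly convex costs that are accessed through such measurements. We define a number $\lambda^\star\in(0,\infty]$ from the coupling pattern, the delays and the order of smoothness, and prove three results.

- For every $\lambda<\lambda^\star$, a protocol of arbitrarily small speed has error $O(\exp(-e^{\lambda t}))$ on all instances (Theorem 1). Its memory and data rate are unbounded.
- For every $\lambda>\lambda^\star$, each protocol whose path lengths grow at most exponentially has an instance with error at least $\exp(-Ce^{\lambda t})$ at all times (Theorem 2).
- Such a protocol can converge in finite time on all instances if and only if the factor graph is a forest (Theorem 3). For the coupling of [6] on a connected network, it never is.

For example, take the coupling of [6] on a ring, with scalar states and Lipschitz gradients. Each time information crosses the network, the number of correct digits can be multiplied by any factor below $3/2$, and by no factor above it.

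Hiding perturbations where an algorithm has not looked is a classical technique [14]. The relation between disjoint paths and minors of an inverse matrix is known from graphical models [15]. Our forest protocol is min-sum message passing [16] carried out by a sliding mode; for least squares, finite termination on acyclic networks appears in [17]. The main contribution here is the pair of matching bounds that identifies $\lambda^\star$.

## II. Preliminaries

### A. Agent and Network Modeling

There are $n\ge2$ agents and a decision vector $x\in\mathbb R^N$. Agent $a$ has a nonempty *scope* $S_a\subseteq\{1,\dots,N\}$, the set of coordinates on which its cost depends. Every coordinate belongs to some scope and is steered by one agent. In [6], each agent steers $d$ coordinates, and its scope consists of its own coordinates and those of its neighbors.

The *coupling graph* has the coordinates as vertices, two being adjacent if they lie in a common scope. The *factor graph* is the bipartite graph that joins agent $a$ to each $v\in S_a$.

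Information needs time $\tau_{ab}$ to travel from agent $b$ to agent $a$ by the fastest route. Thus
$$\tau_{aa}=0,\qquad 0<\tau_{ab}<\infty\quad(a\ne b),\qquad \tau_{ac}\le\tau_{ab}+\tau_{bc}.$$
We write $\tau_{\min}=\min_{a\neq b}\tau_{ab}$. Norms without a subscript are Euclidean, and $[0,t]$ is empty for $t<0$.

### B. Problem Setting

The agents seek the minimizer $x^\star$ of
$$J(x)=\sum_{a=1}^nJ_a(x_{S_a}).\tag{1}$$
Fix an integer $s\ge1$ and constants $0<\mu<L$ and $B>0$.

**Assumption 1.** Each $J_a$ is of class $C^s$ and is $\mu$-strongly convex on $\mathbb R^{S_a}$. Its gradient and its partial derivatives of order $s$ are $L$-Lipschitz, and $\|\nabla J_a(0)\|\le B$.

The case $s=1$ is the usual class of smooth strongly convex functions. An *instance* is a family $(J_a)$ satisfying Assumption 1. Its sum is $\mu$-strongly convex with an $nL$-Lipschitz gradient, and $\|x^\star\|\le R:=nB/\mu$. The scopes, delays and constants are known to the designer.

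Agent $a$ measures its cost at a moving point $z_a(t)\in\mathbb R^{S_a}$, which we call its *probe*. The observer state plays this role in [6].

**Definition 1.** A *protocol* assigns to each instance continuous curves $x(t),z_1(t),\dots,z_n(t)$ starting at the origin. The assignment is Borel measurable, with local $C^1$ convergence for costs and locally uniform convergence for curves. It has two further properties.

- **(P1) Causality.** Let $z_b$ be the probes for an instance $J$. Suppose that an instance $J'$ satisfies $J'_b=J_b$ on a neighborhood of $z_b([0,t-\tau_{ab}])$ for every $b$. Then $z_a$ and the coordinates steered by $a$ are the same on $[0,t]$ for both instances.
- **(P2) Growth.** There is $V>0$ such that, on every instance, each curve has length at most $Ve^{Vt}$ on $[0,t]$.

The protocol has *speed $V$* if all its curves are $V$-Lipschitz.

This definition allows discontinuous feedback, arbitrary memory, and the forwarding of everything that has been measured. The exponential in (P2) leaves room for adaptive gains.

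**Problem 1.** Call $\lambda>0$ *attainable* if some protocol and some constant $C$ satisfy
$$\|x(t)-x^\star\|\le C\exp(-e^{\lambda t})\quad\text{for all }t\ge0\text{ and all instances.}\tag{2}$$
Find the supremum of the attainable exponents, and decide when $x^\star$ can be reached in finite time.

### C. Links and the Critical Exponent

A set $I=\{v_1,\dots,v_k\}$ of coordinates is *linked to* $S_a$ if the coupling graph contains $k$ vertex-disjoint paths that start in $S_a$ and end at $v_1,\dots,v_k$. A path may consist of one vertex.

A *link of agent $a$* consists of $k\ge2$ such paths, together with agents $b_1,\dots,b_k\ne a$ such that $v_l\in S_{b_l}$. These agents need not be distinct.

**Definition 2.** The *critical exponent* $\lambda^\star$ is the supremum of the $\lambda\ge0$ for which there are weights $w_1,\dots,w_n>0$ with
$$\boxed{\ (k-1)\,w_a\ \le\ s\sum_{l=1}^k w_{b_l}\,e^{-\lambda\tau_{ab_l}}\quad\text{for every agent }a\text{ and every link of }a.\ }\tag{3}$$

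For fixed $\lambda$, this is a finite system of linear inequalities. Equal weights show that $\lambda^\star>0$.

To interpret (3), suppose that agent $b$ has measured its cost near $x^\star_{S_b}$ at resolution $\varepsilon_b$. Its gradient there is then known to within $\varepsilon_b^s$. A link carries $k$ such uncertainties to agent $a$ in independent directions. A curve of bounded length explores the resulting set at a resolution $\varepsilon_a$ with $\varepsilon_a^{k-1}\approx\prod_l\varepsilon_{b_l}^s$. Substituting $\varepsilon_b(t)=\exp(-w_be^{\lambda t})$ and inserting the delays gives (3).

The next lemma is an alternative of Collatz–Wielandt type (compare [18]).

**Lemma 1.** *Let $\lambda>\lambda^\star$. There are a nonempty set $Q$ of agents and weights $w_a>0$, $a\in Q$, such that each $a\in Q$ has a link with all $b_l\in Q$ and*
$$s\sum_{l=1}^k w_{b_l}e^{-\lambda\tau_{ab_l}}<(k-1)w_a,\qquad s\,w_{b_l}e^{-\lambda\tau_{ab_l}}<w_a\quad(1\le l\le k).\tag{4}$$

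*Proof.* Let $\Psi(w)_a$ be the minimum of $\frac{s}{k-1}\sum_lw_{b_l}e^{-\lambda\tau_{ab_l}}$ over the links of $a$, with $\min\emptyset=\infty$. Define
$$w^0=0,\qquad w^{j+1}_a=1+\min\{\Psi(w^j)_a,\ j\}.$$
Since $\Psi$ is monotone, the sequence is nondecreasing. Hence $\Psi(w^j)_a\ge w^j_a-1$.

Fix $\lambda'\in(\lambda^\star,\lambda)$. If every coordinate of $w^j$ tended to infinity, then $\Psi(w^j)\ge e^{-(\lambda-\lambda')\tau_{\min}}w^j$ for large $j$. Such a $w^j$ would satisfy (3) at $\lambda'$, which is impossible.

Let $Q$ be the nonempty set of bounded coordinates, and let $w_a$ be their limits. For $a\in Q$ we have $w_a^{j+1}=1+\Psi(w^j)_a$ for large $j$, and some link attains this minimum infinitely often. Its agents belong to $Q$, and passing to the limit gives the first inequality in (4).

Among the links of $a$ with agents in $Q$ that satisfy this inequality, take one with the fewest paths. If the second inequality failed for some $l$, deleting path $l$ would preserve the first. The remaining left side is positive, so $k-2>0$ and the remaining paths still form a link. This contradicts minimality. □

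## III. Optimal Convergence under Delays

Both bounds use a time step $\eta>0$, a large parameter $K$, and the radii
$$\varepsilon_{a,m}=\exp\!\big(-Kw_ae^{\lambda\eta m}\big),\qquad m\in\mathbb Z.\tag{5}$$
Within the proofs, $C$ and $c$ denote positive constants that do not depend on $K$, $m$ or the instance.

### A. Attainability of Subcritical Exponents

The first step is to find a short tour of the points that could still be optimal. We use Menger's theorem and the fact that the sets linked to $S_a$ are the independent sets of a matroid [19].

**Lemma 2.** *Let $f$ be the sum (1) of an instance, and let $\rho,\delta_1,\dots,\delta_N>0$. Put*
$$Y=\{x:|\partial_vf(x)|\le\delta_v\text{ for all }v\},\qquad \Pi=\max_{I}\prod_{v\in I}\frac{\delta_v}{\rho},$$
*where $I$ ranges over the sets linked to $S_a$, including the empty set. Let $Y_a$ be the projection of $Y$ on $\mathbb R^{S_a}$. Then $\operatorname{diam}Y\le C\max_v\delta_v$. Moreover, there is a polygonal path with at most $C\Pi$ vertices, all in $Y_a$, and edges of length at most $2\rho$, such that every point of $Y_a$ is within $\rho$ of a vertex. The constant $C$ does not depend on $\rho$ or the $\delta_v$.*

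*Proof.* The map $(\nabla f)^{-1}$ is $1/\mu$-Lipschitz, and $Y$ is the image of a box under it. Thus $Y$ is connected and has the stated diameter.

Let $\sigma_1>\dots>\sigma_p$ be the distinct values of $\delta_v$ that exceed $\rho$, and put $\sigma_{p+1}=\rho$. Let $A_j=\{v:\delta_v\ge\sigma_j\}$, and let $r_j$ be the largest size of a subset of $A_j$ linked to $S_a$. By successive extension in the matroid, one linked set $I\subseteq A_p$ satisfies $|I\cap A_j|=r_j$ for all $j\le p$. Therefore
$$\prod_{j=1}^p\Big(\frac{\sigma_j}{\sigma_{j+1}}\Big)^{r_j}=\prod_{v\in I}\frac{\delta_v}{\rho}\le\Pi.\tag{6}$$
If $p=0$, take $I=\emptyset$.

For a set $U$ of coordinates, let $\bar U$ be the union of $S_a$, $U$ and the neighbors of $U$. Put $\partial U=\bar U\setminus U$. Menger's theorem gives
$$r_j=\min\{|\partial U|:U\cap A_j=\emptyset\}.\tag{7}$$
Indeed, each such $\partial U$ meets all paths from $S_a$ to $A_j$. Conversely, any set meeting all these paths contains $\partial U$, where $U$ consists of the vertices reachable from $S_a$ without meeting that set.

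The minimizers in (7) can be chosen nested. The function $|\partial U|=|\bar U|-|U|$ is submodular. If $U_{j-1}$ is optimal for $A_{j-1}$ and $U$ is optimal for $A_j$, then $U\cup U_{j-1}$ avoids $A_{j-1}$, so
$$|\partial(U\cap U_{j-1})|\le r_j+r_{j-1}-|\partial(U\cup U_{j-1})|\le r_j.$$
We take $U_j=U\cap U_{j-1}$ and obtain $U_1\supseteq\dots\supseteq U_p$.

For $v\in U_j$, the derivative $\partial_vf$ depends only on the coordinates in $\bar U_j$, and $\delta_v\le\sigma_{j+1}$. Strong convexity in the coordinates $U_j$ therefore gives, for $x,x'\in Y$,
$$\mu\|x_{U_j}-x'_{U_j}\|\le2\sqrt N\,\sigma_{j+1}+nL\|x_{\partial U_j}-x'_{\partial U_j}\|.\tag{8}$$

We now subdivide $Y$ in $p$ steps. Let $\bar U_0$ be the set of all coordinates. Before step $j$, each piece has a projection on $\bar U_{j-1}$ of diameter at most $C\sigma_j$. Cut it with a grid of mesh $\sigma_{j+1}$ in the $r_j$ coordinates of $\partial U_j\subseteq\bar U_{j-1}$. This produces at most $C(\sigma_j/\sigma_{j+1})^{r_j}$ pieces. By (8), their projections on $\bar U_j$ have diameter at most $C\sigma_{j+1}$.

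Since $p\le N$ and $S_a\subseteq\bar U_p$, (6) shows that $Y_a$ is covered by $C\Pi$ sets of diameter at most $C\rho$. A maximal $\rho$-separated subset of $Y_a$ thus has at most $C\Pi$ points. Join two of them when their distance is at most $2\rho$. The resulting graph is connected because $Y_a$ is connected. A walk around a spanning tree is the required path. □

**Theorem 1.** *Under Assumption 1, for every $0<\lambda<\lambda^\star$ and every $V>0$, there is a protocol of speed $V$ that satisfies (2).*

*Proof.* Take weights that satisfy (3) at an exponent larger than $\lambda$. Then (3) is strict at $\lambda$.

It stays strict if we also allow $k=1$ and $b_l=a$. Each entry $b_l=a$ contributes $sw_a\ge w_a$ to the right side. After deleting these entries, we are left with a link, a single path, or no path. The first case is covered by (3), and the other two are immediate.

Put $h_{ab}=1+\lceil\tau_{ab}/\eta\rceil$. By continuity, we can fix $\eta$ so small that all these extended links satisfy
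$$s\sum_{l=1}^kw_{b_l}e^{-\lambda\eta h_{ab_l}}-(k-1)w_a\ge c>0.\tag{9}$$

*The protocol.* To *sample at $y$ with radius $\varepsilon$*, agent $b$ visits the points of $y+\varepsilon\{0,\dots,s-1\}^{S_b}$. It broadcasts these points and the gradients there, with each entry rounded to a multiple of $\varepsilon^s$.

In round $0$, agent $b$ samples with radius $\varepsilon_{b,0}$ at all points of a finite $\varepsilon_{b,0}$-net of the ball of radius $R$. These data reach every agent before a time $t_0$ specified below. Round $m\ge1$ occupies $[t_0+(m-1)\eta,\ t_0+m\eta]$. At its start, agent $a$ holds the data of agent $b$ from all rounds up to $\max\{0,m-h_{ab}\}$. It proceeds as follows.

1. It chooses an instance $\hat J$ consistent with these rounded data. One exists, since the true instance is consistent.
2. It applies Lemma 2 with $f=\hat J$, $\rho=\varepsilon_{a,m}$ and
$$\delta_v=C_0\max_{b:\,v\in S_b}\varepsilon_{b,m-h_{ab}}^{\,s},$$
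where the constant $C_0$ is fixed below.
3. It moves its probe to the resulting path, follows the path, and samples with radius $\varepsilon_{a,m}$ at each vertex.
4. During the round, it moves its own coordinates linearly to those of the minimizer of $\hat J$.

Steps 1 and 2 of round $1$ use only data from round $0$. We choose $t_0$, independently of the instance, so that the probes can be placed on their first paths and the coordinates at their first targets by time $t_0$. The data of each round take countably many values, so fixed rules for the choices above give a measurable protocol. It is causal by construction.

*Accuracy.* We show by induction that, in round $m$, each agent $a$ samples at a point within $\varepsilon_{a,m}$ of $x^\star_{S_a}$. This holds for $m=0$.

Suppose that the data include a sample of agent $b$ with radius $\varepsilon$, at a point $y$ within $\varepsilon$ of $x^\star_{S_b}$. The function $g=\partial_v(\hat J_b-J_b)$ satisfies $|g|\le2\varepsilon^s$ on the sampled grid. On the cube of radius $s\varepsilon$ about $y$, it differs by at most $C\varepsilon^s$ from its Taylor polynomial of degree $s-1$. Such a polynomial is determined by its values on the grid. Rescaling and equivalence of norms give $|g(x^\star_{S_b})|\le C\varepsilon^s$.

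Apply this to each $b$, using $\varepsilon_{b,0}\le\varepsilon_{b,m-h_{ab}}$ when $m-h_{ab}<0$. Since $\nabla J(x^\star)=0$, a suitable $C_0$ gives $|\partial_v\hat J(x^\star)|\le\delta_v$ for all $v$. Hence $x^\star\in Y$, and Lemma 2 completes the induction.

The minimizer of $\hat J$ also lies in $Y$. Thus the error at the end of round $m$ is at most
$$C\exp(-cKe^{\lambda\eta m}).\tag{10}$$

*Speed.* The tour in step 3, including the sampling, has length at most $C\rho\Pi$. The empty set contributes $\rho\le e^{-cK}$ to $\rho\Pi$. For a linked set of size $k\ge1$, choose agents $b_l$ that attain the maxima defining $\delta_{v_l}$. By (5) and (9),
$$\rho\prod_{l=1}^k\frac{\delta_{v_l}}{\rho}\le C\exp(-cKe^{\lambda\eta m})\le Ce^{-cK}.$$
The sets $Y$ of consecutive rounds both contain $x^\star$ and have diameter at most $Ce^{-cK}$. So the transfer between tours and the motion in step 4 also have length at most $Ce^{-cK}$. For large $K$, every round can be completed at speed $V$.

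With this $K$, (10) gives an error $O(\exp(-c'e^{\lambda t}))$ for some $c'>0$, uniformly over the instances. Running the construction with a slightly larger exponent yields (2). □

### B. Impossibility of Supercritical Exponents

The hard instances are small random perturbations of a quadratic that transmits uncertainty along every family of disjoint paths.

**Lemma 3.** *There are symmetric matrices $H_a$ with spectra in $(\mu,L)$, and a number $\gamma>0$, with the following property. Let $H$ be the Hessian of $\frac12\sum_ax_{S_a}^\top H_ax_{S_a}$, and let $f\in C^2$ satisfy $\|\nabla^2f-H\|\le\gamma$ everywhere. Let $T$ and $I$ be the sets of first and last vertices of a family of vertex-disjoint paths in the coupling graph. If $\nabla f(x)$ and $\nabla f(x')$ vanish outside $I$, then*
$$\|x-x'\|\le C\|x_T-x'_T\|.\tag{11}$$

*Proof.* As the symmetric matrices $H_a$ vary freely, $H$ ranges over all symmetric matrices supported on the diagonal and the edges of the coupling graph. The minor $\det (H^{-1})_{T,I}$ is a rational function of their entries.

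This function is not identically zero. To see this, take $H$ with unit diagonal, entries $-1/3$ on the edges of the given paths, and zeros elsewhere. Its inverse has a positive block for each path. Thus $(H^{-1})_{T,I}$, ordered by paths, is diagonal and invertible.

There are finitely many families of paths, and the spectral condition defines a nonempty open set. We can therefore choose the $H_a$ so that all these minors are nonzero. For small $\gamma$, the matrices $\bar H$ and $(\bar H^{-1})_{T,I}$ have uniformly bounded inverses whenever $\|\bar H-H\|\le\gamma$.

Let $\bar H$ be the average of $\nabla^2f$ on the segment from $x'$ to $x$, and let $u=\nabla f(x)-\nabla f(x')$. Then $x-x'=\bar H^{-1}u$ and $x_T-x'_T=(\bar H^{-1})_{T,I}\,u_I$. These identities give (11). □

Fix $\lambda>\lambda^\star$, and take $Q$, the weights and the links from Lemma 1. In this subsection put $h_{ab}=\lfloor\tau_{ab}/\eta\rfloor$ and $\bar h=\max h_{ab}$. Choose $\eta$ so small that $h_{ab}\ge1$ for $a\ne b$, and that (4) remains true with $\eta h_{ab}$ in place of $\tau_{ab}$.

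For $a\in Q$, let $\chi_a$ be a smooth function equal to $1$ on $[-1,1]^{S_a}$ and compactly supported in $(-2,2)^{S_a}$. For each *level* $m\ge-\bar h$, write $\varepsilon=\varepsilon_{a,m}$ and $\theta_m=\theta2^{-m}$, where $\theta>0$. Define the *bumps*
$$\varphi_{a,m,v,p}(y)=\theta_m\,\varepsilon^{s}\,(y_v-\varepsilon p_v)\,\chi_a(y/\varepsilon-p)\tag{12}$$
for $v\in S_a$ and $p\in\mathbb Z^{S_a}$ with $\|\varepsilon p\|_\infty\le R+1$. The *core* of this bump is the cube $\varepsilon(p+[-1,1]^{S_a})$. On its core, the bump has gradient $\theta_m\varepsilon^se_v$, where $e_v$ is a coordinate vector.

Define random costs by
$$J_a(y)=\tfrac12y^\top H_ay+\sum_{m,v,p}\xi_{a,m,v,p}\,\varphi_{a,m,v,p}(y).\tag{13}$$
The coefficients are independent and uniform on $[-1,1]$, and the sum is absent for $a\notin Q$.

The bumps of one level have bounded overlap, and their derivatives up to order $s+1$ are bounded by $C\theta_m$. We can therefore fix $\theta$, independently of $K$, so that every choice of coefficients gives an instance with $\|\nabla^2J-H\|\le\gamma$.

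Run a given protocol on (13). For $a\in Q$, let $F_{a,m}$ be the event
$$\operatorname{dist}_\infty\big(x^\star_{S_a},\ z_a([0,m\eta])\big)\le3\varepsilon_{a,m}.$$
This event is empty for $m<0$.

**Lemma 4.** *Let $t\ge0$, and let $T$ and $I=\{v_1,\dots,v_k\}$ be as in Lemma 3. Consider either of the following cases:*

- *$T\subseteq S_a$, the set $\Gamma$ is the projection of $z_a([0,t])$ on $\mathbb R^T$, and $t_b=t-\tau_{ab}$ for all $b$;*
- *$\Gamma$ is the projection of $x([0,t])$ on $\mathbb R^T$, and $t_b=t$ for all $b$.*

*For each $l$, take $b_l\in Q$ with $v_l\in S_{b_l}$, and a level $m_l$ with $m_l\eta\ge t_{b_l}$. Put $\varepsilon_l=\varepsilon_{b_l,m_l}$. There is a constant $c_0\in(0,1)$ such that, if $0<\rho\le c_0\min_l\varepsilon_l$, then*
$$\Pr\Big(\operatorname{dist}_\infty(x^\star_T,\Gamma)\le3\rho\ \text{ and no }F_{b_l,m_l}\text{ occurs}\Big)\le\frac{Ce^{Vt}\rho^{k-1}}{\prod_{l}\theta_{m_l}\varepsilon_l^{\,s}}.\tag{14}$$

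*Proof.* For each $l$, choose a residue class of $\mathbb Z^{S_{b_l}}$ modulo $4$. Let $\mathcal B_l$ consist of the bumps $\varphi_{b_l,m_l,v_l,p}$ with $p$ in that class. Their supports are disjoint, and their cores are at least $2\varepsilon_l$ apart. The families $\mathcal B_l$ are disjoint because the $v_l$ are distinct. Put $\mathcal B=\bigcup_l\mathcal B_l$.

Let $E$ be the event in (14), with the added condition that $x^\star_{S_{b_l}}$ lies in a core of $\mathcal B_l$ for each $l$. Since $\|x^\star\|\le R$, the added condition always holds for some choice of classes. The number of choices is bounded, so it suffices to bound $\Pr(E)$.

Call a bump of $\mathcal B_l$ *hidden* if its support misses $z_{b_l}([0,t_{b_l}])$. In both cases of the lemma, $t_b-\tau_{bb'}\le t_{b'}$ for all $b,b'$. By (P1), changing the coefficients of hidden bumps changes no probe $z_b$ on $[0,t_b]$. It also changes neither $\Gamma$ nor the set of hidden bumps.

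Consequently, for each $\mathcal H\subseteq\mathcal B$, the event that $\mathcal H$ is the set of hidden bumps depends only on the coefficients outside $\mathcal H$. These finitely many events partition the probability space. Fix $\mathcal H$, and condition on values of the outside coefficients for which its event occurs. Then $\Gamma$ is fixed, and the coefficients in $\mathcal H$ are still independent and uniform. The function $\tilde J$ obtained from $J$ by deleting all bumps of $\mathcal B$ is fixed as well.

On $E$, let $\xi_l$ be the coefficient of the bump of $\mathcal B_l$ whose core contains $x^\star_{S_{b_l}}$. The support of this bump is within sup-distance $3\varepsilon_l$ of that point. It is therefore hidden, because $F_{b_l,m_l}$ does not occur. The equation $\nabla J(x^\star)=0$ becomes
$$\nabla\tilde J(x^\star)=-\sum_{l=1}^k\theta_{m_l}\varepsilon_l^{\,s}\,\xi_l\,e_{v_l}.\tag{15}$$

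By (P2), the $3\rho$-neighborhood of $\Gamma$ is covered by $Ce^{Vt}/\rho$ fixed sets of diameter at most $C\rho$. Consider two outcomes in $E$ for which $x^\star_T$ lies in the same one of these sets. By (15) and Lemma 3 applied to $\tilde J$, their minimizers are within $C\rho$ of each other. If $c_0$ is small, the two outcomes therefore select the same bump in each $\mathcal B_l$. Since $\nabla\tilde J$ is Lipschitz, (15) also shows that their values of $\xi_l$ differ by at most $C\rho/(\theta_{m_l}\varepsilon_l^s)$.

Thus each covering set confines $k$ specified independent coefficients to intervals of these lengths. Multiplying the lengths and summing over the cover gives (14). □

**Theorem 2.** *Under Assumption 1, let $\lambda>\lambda^\star$. For every protocol in the sense of Definition 1, there are an instance and a constant $C_1$ such that*
$$\|x(t)-x^\star\|\ge\exp(-C_1e^{\lambda t})\qquad\text{for all }t\ge0.\tag{16}$$

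*Proof.* Let $a\in Q$ and $m\ge0$. Apply the first case of Lemma 4 to the chosen link of $a$, with
$$t=m\eta,\qquad\rho=\varepsilon_{a,m},\qquad m_l=m-h_{ab_l}<m.$$
The second inequality in (4) gives $\rho/\varepsilon_l\le\rho/\varepsilon_l^s\le e^{-cK}$, so the lemma applies for large $K$. The first inequality in (4) then gives
$$\Pr\Big(F_{a,m}\setminus\bigcup_lF_{b_l,m_l}\Big)\le Ce^{V\eta m}\,2^{Nm}\exp(-cKe^{\lambda\eta m}).\tag{17}$$

Next fix $a_0\in Q$. Since $a_0$ has a link, its scope contains a two-element set $T$. Let $E_m$ be the event that $x_T([0,m\eta])$ comes within sup-distance $3\varepsilon_{a_0,m}^{3s}$ of $x^\star_T$. Apply the second case of Lemma 4 with
$$t=m\eta,\qquad I=T,\qquad b_1=b_2=a_0,\qquad m_1=m_2=m,\qquad\rho=\varepsilon_{a_0,m}^{3s}.$$
Since $\rho/\varepsilon_{a_0,m}^{2s}=\varepsilon_{a_0,m}^s$, the probability of $E_m\setminus F_{a_0,m}$ also satisfies a bound of the form (17).

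The sum of all these bounds over $a\in Q$ and $m\ge0$ tends to zero as $K\to\infty$. Fix $K$ so that it is less than $1/2$, and take an instance outside all the events just estimated.

No event $F_{a,m}$ occurs for this instance, since one with the smallest $m$ would put it in an event of (17). Hence no $E_m$ occurs either. For $t\ge0$ and $m=\lceil t/\eta\rceil$, we conclude that
$$\|x(t)-x^\star\|>\varepsilon_{a_0,m}^{3s}\ge\exp\!\big(-3sKw_{a_0}e^{\lambda\eta}e^{\lambda t}\big).\qquad\square$$

Theorems 1 and 2 show that **the supremum in Problem 1 equals $\lambda^\star$**.

The distribution (13) depends on the protocol only through $V$. By Fubini's theorem, a randomized protocol with a common bound $V$ therefore satisfies (16) with probability at least $1/2$ on some instance.

### C. Finite-Time Convergence

**Theorem 3.** *Under Assumption 1, and for protocols in the sense of Definition 1, the following are equivalent:*

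1. *The factor graph is a forest.*
2. *For every $V>0$, a protocol of speed $V$ reaches $x^\star$ by a time independent of the instance, and stays there.*
3. *Some protocol reaches $x^\star$ on every instance, at a time that may depend on the instance.*
4. *$\lambda^\star=\infty$.*

*Proof.* Clearly 2 implies 3, and 3 implies 4 by Theorem 2.

To prove that 4 implies 1, suppose that the factor graph has a cycle, and let $w$ satisfy (3). Choose an agent $a$ of largest weight on the cycle. The two coordinates next to $a$, regarded as one-vertex paths, form a link to other agents on the cycle. Hence $w_a\le2sw_ae^{-\lambda\tau_{\min}}$, and $\lambda^\star\le\log(2s)/\tau_{\min}$.

It remains to prove that 1 implies 2. Root each component of the factor graph at a coordinate. For an agent $a$, write a point of $\mathbb R^{S_a}$ as $(r,u)$, where $r$ is the parent coordinate and $u$ collects the children. Working upward from the leaves, define
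$$\Phi_a(r,u)=J_a(r,u)+\sum_{v\text{ child of }a}\ \sum_{b\text{ child of }v}M_b(u_v),\qquad u_a(r)=\operatorname*{argmin}_u\Phi_a(r,u).$$
Here $M_a(r)=\Phi_a(r,u_a(r))$ for $|r|\le R$, and $M_a$ is extended by its tangent lines outside this interval. If $a$ has no children, $u$ is absent.

On $[-R,R]$, the function $M_a$ is strongly convex and $M_a'(r)=\partial_rJ_a(r,u_a(r))$. This derivative is $L$-Lipschitz, because $M_a-Lr^2/2$ is an infimum of concave functions there. By induction, $\Phi_a$ is $\mu$-strongly convex with an $nL$-Lipschitz gradient, and $u_a$ is bounded on $[-R,R]$ uniformly over the instances. Put $\kappa=nL/\mu$.

Agent $a$ waits until the functions $M_b'$ that it needs have arrived. It moves its probe to $r=-R$ and follows the gradient curve of $\Phi_a(-R,\cdot)$ at constant speed. The distance to $u_a(-R)$ decreases at least at $1/\kappa$ times this speed, so the point is reached in bounded time. The agent then runs
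$$\dot r=\nu,\qquad\dot u=-\alpha\operatorname{sign}\big(\nabla_u\Phi_a(r,u)\big),\qquad\alpha>\kappa\nu>0,\tag{18}$$
until $r=R$. The constants $\alpha$ and $\nu$ are chosen small enough to respect the speed limit.

Along a Filippov solution of (18), the gap $W=\Phi_a(r,u)-M_a(r)\ge0$ satisfies, almost everywhere,
$$\dot W\le-\alpha\|\nabla_u\Phi_a\|_1+nL\nu\|u-u_a(r)\|\le-(\alpha-\kappa\nu)\|\nabla_u\Phi_a\|\le0.$$
Since $W$ starts at zero, the probe follows $(r,u_a(r))$ exactly. The agent broadcasts this curve and the values $M_a'(r)$. All stages fit a schedule independent of the instance, and the curves depend continuously on the costs.

Let $p$ be the parent of $a$. Induction from the leaves, using $\nabla J(x^\star)=0$, gives
$$\big(x_p^\star,u_a(x_p^\star)\big)=x^\star_{S_a},\qquad M_a'(x_p^\star)=\partial_pJ_a(x^\star_{S_a}).$$
At a root $v$, the value $x_v^\star$ is therefore the unique zero in $[-R,R]$ of $\sum_{b\text{ child of }v}M_b'$. The curves $u_a$ then determine all other coordinates. Once the broadcasts have arrived, every agent knows $x^\star$ and can move its coordinates there in bounded time. □

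## IV. Explicit Rates

We now evaluate (3) in several settings. Let $\mathcal G$ be a connected undirected communication graph of diameter $D$, with delay $\tau$ on each edge. Then $\tau_{ab}=\tau\operatorname{dist}(a,b)$.

**Proposition 1.** *Suppose that every scope has at most $\bar k$ elements, and that the scopes of two agents at distance $D$ are joined by $k\ge2$ vertex-disjoint paths in the coupling graph. Then*
$$\frac1{D\tau}\log\frac{s\bar k}{\bar k-1}\ \le\ \lambda^\star\ \le\ \frac1{D\tau}\log\frac{sk}{k-1}.\tag{19}$$

*Proof.* A link has at most $\bar k$ paths, so equal weights satisfy (3) at the left endpoint. For the two given agents, (3) gives $(k-1)w_a\le skw_be^{-\lambda D\tau}$, and the same inequality with $a$ and $b$ exchanged. Multiplying the two proves the upper bound. □

*Consensus optimization.* If all costs depend on one common vector in $\mathbb R^d$ with $d\ge2$, then $k=\bar k=d$. On every connected graph,
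$$\lambda^\star=\frac1{D\tau}\log\frac{sd}{d-1}.$$
For $d=1$ the factor graph is a star, and finite-time convergence is possible.

*Neighborhood-coupled costs.* Take the scopes of [6], with $d$ coordinates per agent. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the extreme degrees of $\mathcal G$, and let $\kappa_{\mathcal G}$ be its vertex connectivity. Then (19) holds with
$$\bar k=d(\Delta_{\max}+1),\qquad k=d\min\{\Delta_{\min}+1,\ 2\kappa_{\mathcal G}\}\ge2.\tag{20}$$

To verify this, let $\mathcal G^2$ join agents at distance at most two. Suppose that a set $X$ with $|X|\le\Delta_{\min}$ meets all paths of $\mathcal G^2$ between two closed neighborhoods of $\mathcal G$. Let $U\ne\emptyset$ be the set reachable in $\mathcal G^2$ from the first neighborhood without meeting $X$. The layers at distances one and two from $U$ in $\mathcal G$ both lie in $X$. Each layer separates $U$ from any agent of the second neighborhood outside $X$, so $|X|\ge2\kappa_{\mathcal G}$. Menger's theorem now gives $k/d$ disjoint paths in $\mathcal G^2$, and each lifts to $d$ disjoint paths in the coupling graph.

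In particular, $\lambda^\star$ is finite for this coupling on every connected network. For regular graphs of degree $\Delta$ with $2\kappa_{\mathcal G}\ge\Delta+1$, the two bounds coincide. Thus
$$e^{\lambda^\star D\tau}=\frac{3sd}{3d-1}\ \text{ on a ring},\qquad e^{\lambda^\star D\tau}=\frac{5sd}{5d-1}\ \text{ on a 4-regular toroidal grid}.$$

*Exchange of gradient functions.* The protocol of [6] lets an agent evaluate partial gradients of its neighbors' costs at its own observer state. Suppose, accordingly, that each agent may measure its neighbors' costs along curves satisfying (P2), and that $D\ge3$.

Take $Q=\{a,b\}$ with $\operatorname{dist}(a,b)=D$. The proof of Theorem 2 varies only $J_a$ and $J_b$. It applies unchanged when each probe is replaced by the finite family of curves along which that cost is measured. The two families satisfy (P1) with delay $(D-2)\tau$. With equal weights and $k$ as in (20), condition (4) holds whenever
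$$\lambda>\frac{1}{(D-2)\tau}\log\frac{sk}{k-1}.$$
Hence (16) holds for these exponents. The exchange saves at most two hops in the upper bound of (19), and it does not restore finite-time convergence.

*A bottleneck.* In general, different delays combine within one link. Let $s=1$ and consider four agents with
$$S_1=S_2=\{v_0,v_1\},\qquad S_3=S_4=\{v_0,v_2\}.$$
Let the delay be $\tau$ within each pair and $q\tau$ between the pairs, where $q\ge1$. In a link of agent $1$, the path from $v_1$ is trivial and must be assigned to agent $2$. The other path may be assigned to agent $2$, $3$ or $4$. The other agents are symmetric.

With $\beta=e^{\lambda\tau}$, equal weights satisfy (3) when $1\le\beta^{-1}+\beta^{-q}$. An agent of largest weight shows that this condition is also necessary. So $e^{\lambda^\star\tau}$ is the root of
$$\beta^{-1}+\beta^{-q}=1.$$
For $q=2$, the optimal order of convergence per delay $\tau$ is the golden ratio.

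## V. Conclusions

For smooth, strongly convex, locally coupled costs measured along curves of bounded speed, the linear system (3) determines the optimal convergence exponent under fixed positive delays. If the factor graph is a forest, the minimizer can be reached in finite time. Otherwise the optimal time to accuracy $\varepsilon$ is asymptotically $(\lambda^\star)^{-1}\log\log(1/\varepsilon)$, up to a factor arbitrarily close to one.

These results describe the limit imposed by delays and measurements alone. The protocol of Theorem 1 uses a rapidly growing number of samples per round. The lower bound uses non-quadratic costs, so it does not apply when the costs are known to be quadratic and their coefficients can simply be forwarded. It remains open which exponents can be attained by delay systems with finitely many state variables.
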